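# Limits of Miscoverage Estimation in Backward Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward Conformal Prediction (Gauthier, Bach and Jordan, 2025) caps the size of a prediction set and estimates the resulting marginal miscoverage $\mathbb E[\tilde\alpha]$ by leave-one-out. For data-dependent caps, its $n^{-1/2}$ rate rests on a stability assumption that its authors expect can be relaxed. We show that the assumption cannot be removed for their own adaptive rule, which bins a nearest-neighbor entropy, and that changing the estimator does not help. With the published parameters and a bounded score, every estimator has mean squared error above $0.062$ infinitely often under some fixed distribution. For comparison, one spare calibration point gives error at most $0.0625$ for any rule. We identify an explicit gap $\Delta(P)$ that governs the problem. Leave-one-out has asymptotic risk at most $\Delta^2/4$, and a shrunk version has risk at most $\Delta^2/16$. Up to an explicit factor, no estimator improves on the latter at a typical distribution with a given amount of label overlap. For growing neighborhoods, we obtain an exact minimax constant, even under label noise.

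## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns a score and a calibration set into prediction sets with a prescribed coverage. Gauthier et al. (2025) prescribe the size instead. A *size constraint rule* $\mathcal T$ reads the calibration set and the test feature and returns a maximal size. Their method then uses the smallest level $\tilde\alpha$ whose conformal set respects this size. Up to a Taylor approximation, the coverage is at least $1-\mathbb E[\tilde\alpha]$.

The user trusts or rejects the set according to a leave-one-out estimate $\hat\alpha^{\rm LOO}$ of $\mathbb E[\tilde\alpha]$. The main results of that paper state that
$$|\hat\alpha^{\rm LOO}-\mathbb E[\tilde\alpha]|=O_P(n^{-1/2}).\tag{1}$$
For a data-dependent rule, their Theorem 3.5 derives (1) from a stability property (P3), which their conclusion suggests could be weakened. They illustrate the theorem with the following rule, using $k=20$ and ten labels. A rule of the same kind appears in the experiments of Liu et al. (2026).

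**Definition 1.1 (Entropy rule).** Let $D=\{(X_i,Y_i)\}_{i=1}^n$ have features in $\mathbb R^2$. Let $H_D(x)$ be the entropy, in bits, of the label frequencies among the $k$ points of $D$ nearest to $x$, not counting $x$ itself. Put $U=\min_iH_D(X_i)$ and $V=\max_iH_D(X_i)$. The rule is $\mathcal T(D,x)=t_{U,V}(H_D(x))$, where
$$t_{u,v}(h)=1+\mathbf 1\{h>u\}+\mathbf 1\{h>u+(v-u)/\sqrt2\}.$$

Gauthier et al. first project the features to the plane by principal components. On planar features that step is an isometry, so our lower bounds also apply to their full pipeline.

We determine how much of (1) holds for this rule.

- Leave-one-out estimates the *conditional* level $\mathbb E[\tilde\alpha\mid D]$ at rate $n^{-1/2}$, uniformly over distributions with a feature density (Theorem 3.1).
- It is inconsistent for $\mathbb E[\tilde\alpha]$ under a piecewise constant distribution on two squares (Proposition 4.2).
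- No estimator is consistent for all distributions. Our lower and upper bounds on the best asymptotic risk can agree to four digits (Theorems 3.1 and 3.2, Corollary 4.1).
- Letting $k$ grow does not help, even if every label is possible everywhere (Theorem 3.4).

**One unusual patient.** Suppose that one calibration patient lies between several well-separated diagnostic groups. That patient's neighborhood has high entropy, so $V$ rises and the upper bin boundary rises with it. Most future patients may then receive two diagnoses instead of three. A calibration set without such a patient says little about how often one would appear, and yet $\mathbb E[\tilde\alpha]$ depends on this frequency.

The closest earlier lower bound is due to Luo and Barber (2024). They show that the expected risk of an algorithm is hard to test when the algorithm is a black box. Here the rule is fixed and fully known, and the distribution can be held fixed as $n$ grows. Appendix A discusses further related work.

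## 2 Method

### 2.1 Setting

The label set is $\mathcal Y=\{1,\dots,K\}$ with $K\ge4$. The score $S$ is measurable, with values in $[S_{\min},S_{\max}]\subset(0,\infty)$, and $\kappa=S_{\max}/S_{\min}$. Let $\mathcal P$ be the set of laws on $\mathbb R^2\times\mathcal Y$ whose feature has a Lebesgue density. It is complete for the total variation distance. Calibration and test points are i.i.d. from $P\in\mathcal P$, and $n\ge k+2$.

Write $S_i=S(X_i,Y_i)$, $\bar S=\frac1n\sum_iS_i$ and $\mu=\mathbb E[S_1]$. Let $W_t(x)$ be the $(t+1)$-th smallest of the scores $S(x,y)$, $y\in\mathcal Y$. The e-value $(n+1)s/(\sum_iS_i+s)$ increases with the candidate score $s$. Hence, with the convention $\inf\emptyset=1$, the adaptive level is
$$\tilde\alpha=\min\Big\{1,\frac{\sum_iS_i+W}{(n+1)W}\Big\},\qquad W=W_{\mathcal T(D,X_{\rm test})}(X_{\rm test}).\tag{2}$$
This closed form also appears in Liu et al. (2026) and Meghrazi and Li (2026). The estimator $\hat\alpha^{\rm LOO}$ averages the $n$ levels obtained by treating each calibration point as the test point and the others as the calibration set.

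An *estimator* $\hat\alpha$ is a sequence of measurable functions $\hat\alpha_n(D)\in[0,1]$. It may depend on the score and the rule. Its target and risk are
$$\theta_n(P)=\mathbb E[\tilde\alpha],\qquad R_n(\hat\alpha,P)=\mathbb E\big[(\hat\alpha_n-\theta_n(P))^2\big].$$
It is consistent at $P$ exactly when $R_n(\hat\alpha,P)\to0$.

### 2.2 Overlap and gap

Let $\eta(x)$ be the law of $Y$ given $X=x$. The *overlap* $r(P)$ is the essential supremum of the number of labels charged by $\eta(X)$. Thus $r(P)$ is the smallest size at which an oracle can cover with probability one. Put $\mathcal P_r=\{P\in\mathcal P:r(P)=r\}$.

Let $h_r$ be the largest empirical entropy of $k$ labels that take at most $r$ distinct values. Given $X$, let $H$ be the empirical entropy of $k$ independent labels from $\eta(X)$. Define
$$a_t(x)=\min\{1,\mu/W_t(x)\},\qquad A_P(v)=\mathbb E\big[a_{t_{0,v}(H)}(X)\big].$$
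The quantity $A_P(v)$ is the limiting level when the range $(U,V)$ is frozen at $(0,v)$. It is nondecreasing in $v$.

**Definition 2.1 (Gap).** For $P\in\mathcal P_r$,
$$\Delta(P)=A_P(h_K)-A_P(h_r)=\mathbb E\big[(a_2(X)-a_3(X))\,\mathbf 1\{h_r<\sqrt2H\le h_K\}\big].\tag{3}$$

The set $\{P:r(P)\le r\}$ is closed, because a sequence of densities converging in $L^1$ has an almost everywhere convergent subsequence. So $\mathcal P_r$ is an open subset of a complete metric space, and Baire's theorem applies to it. A property holds for *typical* $P\in\mathcal P_r$ if it holds on a countable intersection of dense open subsets of $\mathcal P_r$. Such a set is dense in $\mathcal P_r$.

### 2.3 Shrunk leave-one-out estimator

If a random variable $B$ takes values in an interval with length $\ell$ and midpoint $c$, then
$$\mathbb E\Big[\Big(\frac{B+c}2-\mathbb EB\Big)^2\Big]=\frac14\mathbb E[(B-c)^2]\le\frac{\ell^2}{16}.\tag{4}$$
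This is the one-observation case of the minimax estimator of Hodges and Lehmann (1950).

For any size constraint rule, $\hat\alpha^{\rm LOO}$ is unbiased for $\theta_{n-1}(P)$. Therefore $\frac14+\frac12\hat\alpha^{\rm LOO}$ estimates $\theta_{n-1}(P)$ with mean squared error at most $1/16$. This is the accuracy with which one toss determines the bias of a coin.

To adapt to $P$, we estimate the interval in (4). Let $H_{[1]}\ge\dots\ge H_{[n]}$ be the sorted entropies $H_D(X_i)$, let $m=\lceil n^{3/4}\rceil$, and set
$$\hat A(v)=\frac1n\sum_{j=1}^n\min\Big\{1,\frac{\bar S}{W_{t_{0,v}(H_D(X_j))}(X_j)}\Big\},$$
$$\hat\alpha^{\rm SHR}=\frac12\hat\alpha^{\rm LOO}+\frac14\hat A(h_K)+\frac1{4m}\sum_{j=1}^m\hat A(H_{[j]}).$$

## 3 Theoretical analysis

All statements below concern the entropy rule. Their proofs are in Appendix B.

### 3.1 Constant neighborhood size

We first record what can be achieved without (P3).

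**Theorem 3.1.** *Fix $k$. For every $P\in\mathcal P$:*

1. *$\mathbb E\big|\hat\alpha^{\rm LOO}-\mathbb E[\tilde\alpha\mid D]\big|\le C/\sqrt n$, where $C$ depends only on $k$, $K$ and $\kappa$.*
2. *$\limsup_nR_n(\hat\alpha^{\rm LOO},P)\le\Delta(P)^2/4$ and $\limsup_nR_n(\hat\alpha^{\rm SHR},P)\le\Delta(P)^2/16$.*
3. *If $r(P)=K$, then (1) holds.*

Our main result is a converse to the second part. Let $H^\circ$ be the empirical entropy of $k$ independent uniform labels, and put
$$q_r=\mathbb P\big(H^\circ\ge\min\{h_K,\sqrt2h_r\}\big)>0.$$

**Theorem 3.2.** *Fix $k$ and $r$, and let $\hat\alpha$ be any estimator.*

1. *For every $P\in\mathcal P_r$ and every neighborhood $\mathcal O$ of $P$ in $\mathcal P_r$,*
$$\liminf_n\ \sup_{Q\in\mathcal O}R_n(\hat\alpha,Q)\ge q_r^2\Delta(P)^2/16.$$
2. *For typical $P\in\mathcal P_r$,*
$$\limsup_nR_n(\hat\alpha,P)\ge\frac{q_r^2\Delta(P)^2}{16},\qquad\limsup_nR_n(\hat\alpha^{\rm LOO},P)\ge\frac{q_r^2\Delta(P)^2}{4}.$$

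Consequently, an open subset of $\mathcal P_r$ admits an estimator that is consistent at all of its points if and only if $\Delta$ vanishes on it. In that case leave-one-out is such an estimator.

The obvious way to perturb $V$ is to add a small region with mixed labels. This costs a constant factor, because several unusual points must appear before the entropy becomes large, and the first of them already reveals the perturbation. We instead place $K$ pure clusters around an empty center, under *both* hypotheses. Points in the clusters have entropy zero. A single point at the center sees $k$ uniform labels and raises $V$ at once. The two hypotheses differ only in whether the center has mass zero or mass of order $1/n$. A category argument then converts this sequence of perturbations into one fixed distribution.

**Remark 3.3.** The set $\mathcal P_K$ is open and dense in $\mathcal P$, so typicality in Theorem 3.2 is relative to a given overlap. Since $R_n$ is continuous in $P$, density also shows that the worst-case risks over $\mathcal P_K$ and over $\mathcal P$ coincide for every $n$. The convergence in Theorem 3.1(3) is therefore not uniform, unless $\Delta$ vanishes identically.

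### 3.2 Growing neighborhood size

For fixed $k$, any amount of uniform label noise eventually forces $V=h_K$. This protection disappears when $k$ grows fast enough to estimate the local entropies uniformly.

Let $K=10$ and $\gamma\in[0,0.1]$. Let $\mathcal P^\gamma\subset\mathcal P$ consist of the laws under which every label has conditional probability at least $\gamma/10$, almost surely. To *add noise* to a label means to replace it by a uniform label with probability $\gamma$. Under $P_\gamma$, the feature is uniform on the unit disc, and the label is an independent fair draw from $\{1,2\}$ with noise added. Put $\Gamma=\mathbb E[a_2(X)-a_3(X)]$, computed under $P_\gamma$.

**Theorem 3.4.** *Suppose that $k/\log n\to\infty$ and $k/n\to0$. Every estimator satisfies*
$$\sup_{P\in\mathcal P^\gamma}\limsup_nR_n(\hat\alpha,P)\ge\frac{\Gamma^2}{16},\qquad\liminf_n\sup_{P\in\mathcal P^\gamma}R_n(\hat\alpha,P)\ge\frac{\Gamma^2}{16}.$$
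*If $S(x,y)=1$ for $y\le3$ and $S(x,y)=\kappa$ otherwise, then $\Gamma=(1-1/\kappa)(1-0.7\gamma)$, and one estimator attains equality in both bounds.*

As $\kappa\to\infty$ and $\gamma\to0$, this exact constant tends to $1/16$. By Section 2.3, the entropy rule is then as hard as any rule for which $\theta_n-\theta_{n-1}\to0$ uniformly in $P$.

## 4 Examples

We now take the parameters of Gauthier et al., namely $k=20$ and $K=10$.

**Corollary 4.1.**

1. *If $r(P)\in\{1,10\}$, then $\Delta(P)=0$. If $2\le r(P)\le9$ and $W_3(X)>\max\{\mu,W_2(X)\}$ almost surely, then $\Delta(P)>0$.*

*For the remaining parts, let $S(x,\cdot)=(1,\ 1,\ 1.0001,\ 10^4,\dots,10^4)$.*

2. *For every estimator there is a fixed $P\in\mathcal P_2$ with $\limsup_nR_n(\hat\alpha,P)>0.062$. For leave-one-out, $0.062$ can be replaced by $0.248$.*
3. *Consider a procedure that, under every $P\in\mathcal P_2$ with $\theta_n(P)>0.01$, trusts the conformal sets with probability at most $\delta$. For every large $n$, there is a $Q\in\mathcal P_2$ with $\theta_n(Q)<0.003$ under which it trusts them with probability at most $1.01\,\delta$.*

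Thus, for nondegenerate scores, estimation succeeds when labels are deterministic or when all ten labels overlap somewhere. It typically fails in each of the eight intermediate cases. By part 3, a valid check of a 99% target can be essentially no better than trusting at random.

The fixed distributions above come from a category argument, and the risk is shown to be large only along a subsequence. For leave-one-out there is an elementary example that works for all large $n$.

**Proposition 4.2.** *Let $X$ be uniform on $[0,1]^2\cup[-1,0]^2$. Let $Y$ be uniform on $\{1,2\}$ in the first square and equal to $3$ in the second. With the score of Corollary 4.1,*
$$\liminf_nR_n(\hat\alpha^{\rm LOO},P)>0.$$

The data are i.i.d. and the score is bounded and positive. Hence (P3), with a constant independent of $n$, fails in this example, and it cannot be deleted from Theorem 3.5 of Gauthier et al.

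## 5 Conclusion

Deleting one calibration point changes the output of the entropy rule with probability $O((k+\log n)/n)$, as Lemma B.1 shows. Even this much stability does not make $\mathbb E[\tilde\alpha]$ estimable. The obstruction is the normalization of the bins by sample extremes. Its size is measured by $\Delta(P)$, and the gain available from a better estimator is essentially a factor of four in risk.

Two remedies follow from the analysis. One can fix the bins in advance, which gives the rate $n^{-1/2}$ uniformly over $\mathcal P$ by the proof of Lemma B.2. One can also keep the rule and report $\hat\alpha^{\rm LOO}$ as an estimate of $\mathbb E[\tilde\alpha\mid D]$.

Our upper bounds treat the planar embedding as fixed, and do not cover a projection learned from the calibration set. For fixed $k$, the factor $q_r^2$ between the bounds also remains open. It is negligible in Corollary 4.1(2), but not when $r$ is close to $K$.

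## A Further related work

Later work on Backward Conformal Prediction extends (1) in two directions. Liu et al. (2026) prove it for transformed scores under regularity conditions. Meghrazi and Li (2026) prove it for constant sizes under covariate shift with known bounded weights. Both give sufficient conditions for consistency. We are not aware of a published lower bound for the entropy rule.

Leave-one-out estimates for nearest-neighbor rules have been studied since Rogers and Wagner (1978); see Devroye et al. (1996) and Celisse and Mary-Huard (2018). Our treatment of the rule with a frozen range uses their methods. Bates et al. (2024) discuss the difference between conditional and marginal targets of cross-validation. Nachum et al. (2025) prove lower bounds for cross-validation itself, whereas ours apply to all estimators.

Hiding a change in an event of probability about $1/n$ goes back to Bahadur and Savage (1956). Kim and Barber (2021) and Luo and Barber (2024) use rare points that trigger a change in an adversarially modified algorithm. Our construction builds such a trigger geometrically, for a rule that we may not modify. Impossibility at a fixed distribution has a precedent in Mossel and Ohannessian (2019), and proving inconsistency by Baire category has one in Freedman (1965).

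## B Proofs for Sections 3 and 4

We use two facts about nearest neighbors (Stone, 1977; Devroye et al., 1996, Chapters 5 and 11).

- **(N1)** In a finite planar set with distinct pairwise distances, each point is among the $k$ nearest neighbors of at most $6k$ others.
- **(N2)** Let $X,X_1,\dots,X_n$ be i.i.d. with a density, and let $X_{(i)}$ be the $i$-th nearest point to $X$. For fixed $i$ and bounded measurable $f$, $\mathbb E|f(X_{(i)})-f(X)|\to0$.

Distance ties have probability zero throughout. We write $\xi_n\simeq\zeta_n$ if $\mathbb E|\xi_n-\zeta_n|\to0$. All variables compared in this way are bounded, so this also gives convergence in $L^2$.

### B.1 Stability and upper bounds

**Lemma B.1.** *There is an absolute constant $C_0$ such that, for all $P\in\mathcal P$, deleting the last calibration point changes $(U,V)$ with probability at most $C_0(k+\log n)/n$. Moreover,*
$$|\theta_n(P)-\theta_{n-1}(P)|\le\frac{C_0(k+\log n)+k+\kappa}{n}.$$

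*Proof.* Let $D'$ consist of the first $n-1$ points, and let $V'$ be its maximal entropy.

Among the points attaining $V$ in $D$, select the one whose feature is lexicographically first. If $V'<V$, then $X_n$ is this point or one of its $k$ neighbors. By exchangeability, this has probability at most $(k+1)/n$.

If $V'>V$, then $X_n$ falls in the $k$-nearest-neighbor ball of the point selected in the same way in $D'$. The mass of the ball of a given point of $D'$ is the $k$-th smallest of $n-2$ independent uniform variables. Put $t=2(k+2\log n)/(n-2)$. We may assume $t<1$. The mass exceeds $t$ with probability
$$\mathbb P\big({\rm Bin}(n-2,t)<k\big)\le2^k(1-t/2)^{n-2}\le n^{-2}.$$
A union bound gives $\mathbb P(V'>V)\le t+1/n$. The same two arguments apply to $U$, which proves the first claim.

The neighbors of $X_{\rm test}$ in $D$ and in $D'$ differ with probability $k/n$. When the two sizes agree, the two levels in (2) differ by at most $\kappa/n$. This proves the second claim. ∎

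For fixed $k$, the pair $(U,V)$ takes finitely many values. For each such pair $(u,v)$, define
$$g_{u,v}(D,x)=a_{t_{u,v}(H_D(x))}(x),\qquad A_n(u,v)=\mathbb E[g_{u,v}(D,X_{\rm test})].$$

**Lemma B.2.** *There is a constant $C=C(k,K,\kappa)$ such that, for all $P\in\mathcal P$, each of*
$$|\hat\alpha^{\rm LOO}-A_n(U,V)|,\qquad|\mathbb E[\tilde\alpha\mid D]-A_n(U,V)|,\qquad\max_v|\hat A(v)-A_n(0,v)|$$
*has expectation at most $C/\sqrt n$. For each $h$, the fraction of indices $j$ with $H_D(X_j)=h$ has variance at most $C/n$.*

*Proof.* Fix $(u,v)$ and put
$$F_{u,v}=\frac1n\sum_jg_{u,v}(D,X_j),\qquad G_{u,v}=\mathbb E[g_{u,v}(D,X_{\rm test})\mid D].$$

By (N1), replacing one calibration point changes at most $12k+1$ terms of $F_{u,v}$. The Efron–Stein inequality gives ${\rm Var}(F_{u,v})\le(12k+1)^2/(2n)$. The same argument proves the last assertion of the lemma. Also, $\mathbb EF_{u,v}=A_{n-1}(u,v)$, which is within $k/n$ of $A_n(u,v)$.

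Let $\pi$ be the conditional probability, given $D$, that $X_1$ is one of the $k$ neighbors of $X_{\rm test}$. Then $\mathbb E[\pi^2]$ is the probability that $X_1$ is a neighbor of both of two independent test points. In that event, $X_1$ is among the $k+1$ nearest neighbors of both points in the pooled sample of size $n+2$. By (N1) and exchangeability,
$$\mathbb E[\pi^2]\le36(k+1)^2/n^2.$$
Replacing the first calibration point changes $G_{u,v}$ by at most $\pi+\pi'$, where $\pi'$ has the law of $\pi$. Efron–Stein gives ${\rm Var}(G_{u,v})\le72(k+1)^2/n$.

Summing over the finitely many pairs, both $\max_{u,v}|F_{u,v}-A_n(u,v)|$ and $\max_{u,v}|G_{u,v}-A_n(u,v)|$ have expectation $O(n^{-1/2})$.

In (2), in its leave-one-out versions, and in $\hat A$, replacing the average score by $\mu$ changes the value by at most
$$e_n=|\bar S-\mu|/S_{\min}+\kappa/n,\qquad\text{where}\quad\mathbb E[e_n]\le2\kappa/\sqrt n.$$
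Hence $|\mathbb E[\tilde\alpha\mid D]-G_{U,V}|\le e_n$ and $|\hat A(v)-F_{0,v}|\le e_n$. Finally, $|\hat\alpha^{\rm LOO}-F_{U,V}|$ is at most $e_n$ plus the fraction of points whose deletion changes $(U,V)$. Lemma B.1 bounds the mean of that fraction. ∎

**Proof of Theorem 3.1.** Part 1 is immediate from Lemma B.2.

Fix $P\in\mathcal P_r$. Given the features, the labels are independent. Applying (N2) to the coordinates of $\eta$ shows that $(X_{\rm test},H_D(X_{\rm test}))$ converges to $(X,H)$ in total variation. Hence $A_n(0,v)\to A_P(v)$.

Both $\mathbb P(H=0)$ and $\mathbb P(H=h_r)$ are positive. By Lemma B.2 and Chebyshev's inequality, there is a $c>0$ such that, with probability $1-O(1/n)$,
$$\text{at least $cn$ points have entropy $0$, and at least $cn$ have entropy $h_r$.}\tag{5}$$

If $r=K$, then (5) forces $(U,V)=(0,h_K)$. By Lemma B.2, both $\hat\alpha^{\rm LOO}$ and $\theta_n(P)$ are then within $O(n^{-1/2})$ of $A_n(0,h_K)$ in $L^1$. This proves part 3.

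In general, put $B_n=A_P(\max\{V,h_r\})$. By (5) and Lemma B.2, $\hat\alpha^{\rm LOO}\simeq B_n$ and $\theta_n(P)=\mathbb EB_n+o(1)$. Therefore
$$R_n(\hat\alpha^{\rm LOO},P)={\rm Var}(B_n)+o(1).\tag{6}$$
Since $B_n$ lies in an interval of length $\Delta(P)$, its variance is at most $\Delta(P)^2/4$.

For the shrunk estimator, let $L_n=\frac1m\sum_{j\le m}A_P(H_{[j]})$ and $b_n=\mathbb EL_n$. Replacing one point changes $L_n$ by at most $(12k+1)/m$. So ${\rm Var}(L_n)=O(n/m^2)\to0$, and $L_n\simeq b_n$. Since $m=o(n)$, (5) gives $b_n\ge A_P(h_r)-o(1)$.

Because $L_n\le B_n$, the variable $B_n'=\max\{B_n,b_n\}$ satisfies $B_n'\simeq B_n$. It takes values in $[b_n,A_P(h_K)]$, and Lemma B.2 gives
$$\hat\alpha^{\rm SHR}\simeq\frac12B_n'+\frac14\big(b_n+A_P(h_K)\big).$$
By (4), the risk is at most $\Delta(P)^2/16+o(1)$. ∎

### B.2 The perturbation

In this subsection, $k$ is any sequence with $k/n\to0$. Call a law *simple* if it is a finite mixture of components with the following form: the feature is uniform on a closed disc, called a *cell*, and the label is independent of the feature. The cells must be disjoint.

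Fix a simple law $P$ and a number $\lambda\ge0$. Put $w=\sqrt{k/n}$ and $J=\lceil(n/k)^{1/4}\rceil$. Choose centers $o_1,\dots,o_J$ at distance at least $10$ from each other and from the cells. Around each center place:

- $K$ *petals*, which are closed discs of radius $1/(4K)$ whose centers are equally spaced on the unit circle around $o_j$;
- one *hub*, which is the closed disc of radius $\rho_n\le1/4$ around $o_j$.

The radius $\rho_n$ is chosen in the next proof. Under $P^{\rm pet}$, the feature is uniform on the union of the petals, and the $y$-th petal of each center carries label $y$. Under $P^{\rm hub}$, the feature is uniform on the union of the hubs, and the label is $1$. Define
$$Q_{n,0}=(1-w)P+wP^{\rm pet},\qquad Q_{n,\lambda}=\Big(1-\frac\lambda n\Big)Q_{n,0}+\frac\lambda nP^{\rm hub}.$$
These laws are simple, have the same overlap as $P$, and converge to $P$.

Let $\mathcal E$ be the event that some calibration point lies in a hub. Then $Q_{n,\lambda}^{\otimes n}(\mathcal E)\to1-e^{-\lambda}$, and, as measures,
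$$Q_{n,\lambda}^{\otimes n}\ge(1-\lambda/n)^n\,Q_{n,0}^{\otimes n}.\tag{7}$$

**Lemma B.3.** *The radii $\rho_n$ can be chosen so that the following holds under $Q_{n,\lambda}$.*

1. *With probability tending to one, every petal contains more than $k$ calibration points, and the test point lies in a cell of $P$. Moreover, the test point and all calibration points outside the hubs have their $k$ neighbors in their own cell or petal.*
2. *If $\lambda>0$, then conditionally on $\mathcal E$, the labels of the neighbors of the first hub point are within total variation $o(1)$ of $k$ independent uniform labels.*

*Proof.* The expected number of points in a petal is asymptotic to $kJ/K$, and $J\to\infty$. By Chernoff's bound, for large $n$ the probability that some petal has at most $k$ points is at most $JKe^{-J/(10K)}\to0$. The diameter of a petal is smaller than its distance to every other disc of the construction.

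Partition the cells of $P$ into finitely many sets of positive mass, each contained in one cell. Take their diameters smaller than $1$ and smaller than the distance between any two cells. Since $k=o(n)$, all these sets contain more than $k$ points with probability tending to one. This proves part 1.

The probability that two calibration points share a hub is at most $\lambda^2/J\to0$. The law of the petal points does not depend on $\rho_n$, and their distances to their centers are almost surely distinct. Choose $\rho_n$ so small that, with probability at least $1-1/n$, any two of these distances differ by more than $2\rho_n$. Then, with probability tending to one, the neighbors of each hub point are exactly the $k$ petal points nearest to its center.

Now condition on the following information about each calibration point: whether it lies in a cell, a petal or a hub; which center it belongs to, if any; and its distance to that center. This determines $\mathcal E$ and the indices of the $k$ petal points in question. By rotational symmetry, the labels of the petal points remain independent and uniform. Since the probability of $\mathcal E$ is bounded away from zero, part 2 follows. ∎

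The next two lemmas turn a separation of targets into lower bounds.

**Lemma B.4.** *Let $\lambda=\log4$ and $d\ge0$. Suppose that $\theta_n(Q_{n,\lambda})-\theta_n(Q_{n,0})\ge\frac34d-o(1)$. Then every estimator satisfies*
$$\max\{R_n(\hat\alpha,Q_{n,0}),R_n(\hat\alpha,Q_{n,\lambda})\}\ge d^2/16-o(1).$$

*Proof.* Let $R$ be the maximum, and let $\|\cdot\|$ be the norm of $L^2(Q_{n,0}^{\otimes n})$. By the triangle inequality and (7),
$$\tfrac34d-o(1)\le\|\hat\alpha_n-\theta_n(Q_{n,0})\|+\|\hat\alpha_n-\theta_n(Q_{n,\lambda})\|\le\big(1+(1-\lambda/n)^{-n/2}\big)\sqrt R.$$
The factor in front of $\sqrt R$ tends to $3$. ∎

**Lemma B.5.** *Let $\mathcal M\subset\mathcal P$ be a Baire space, and let $c:\mathcal M\to\mathbb R$ be continuous. Suppose that, for every $P$ in a dense subset of $\mathcal M$, there are $Q_n\to P$ in $\mathcal M$ with $\liminf_nR_n(\hat\alpha,Q_n)\ge c(P)$. Then $\limsup_nR_n(\hat\alpha,P)\ge c(P)$ for typical $P\in\mathcal M$.*

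*Proof.* Taking $j$-fold products multiplies total variation distances by at most $j$. So $\theta_n$ and $R_n(\hat\alpha,\cdot)$ are continuous for each $n$. Hence
$$\mathcal O_N=\bigcup_{n\ge N}\{P\in\mathcal M:R_n(\hat\alpha,P)>c(P)-1/N\}$$
is open. It contains all but finitely many terms of each sequence $(Q_n)$ in the hypothesis, so it is dense. The conclusion holds on $\bigcap_N\mathcal O_N$. ∎

### B.3 Constant neighborhood size

**Proof of Theorem 3.2.** We proceed in four steps.

*Continuity.* The map $P\mapsto\mu$ is continuous. Let $P$ and $P'$ be at distance $\varepsilon$, with conditional label laws $\eta$ and $\eta'$. Their feature laws are within $\varepsilon$, and $\mathbb E_P[{\rm TV}(\eta(X),\eta'(X))]\le2\varepsilon$. So the corresponding laws of $(X,H)$ are within $(2k+1)\varepsilon$. By (3), $\Delta$ is continuous on $\mathcal P_r$.

*Density.* View the density of $P\in\mathcal P_r$ as a function from $\mathbb R^2$ to $\mathbb R_+^K$. Truncate it and round each coordinate down. This approximates it in $L^1$ by a function with finitely many values, each with at most $r$ nonzero coordinates.

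Approximate the nonzero level sets by disjoint compact sets, then by disjoint open sets, and then by finite unions of disjoint closed discs, using Vitali's covering theorem. After normalization, this gives simple laws of overlap at most $r$ that converge to $P$. Since $\{P':r(P')\le r-1\}$ is closed, they eventually have overlap exactly $r$. Thus simple laws are dense in $\mathcal P_r$.

*Separation.* Let $P\in\mathcal P_r$ be simple, and sample from $Q_{n,\lambda}$. The mean score converges to that of $P$. By Lemma B.3(1), both $(X_{\rm test},H_D(X_{\rm test}))$ and $(X_1,H_D(X_1))$ converge in total variation to the pair $(X,H)$ of $P$. In particular, $A_n(0,v)\to A_P(v)$.

With probability tending to one, $U=0$, since petals are pure. With probability tending to one, the largest entropy outside the hubs also equals $h_r$. Indeed, it is at most $h_r$ by Lemma B.3(1), and the value $h_r$ occurs by the variance bound of Lemma B.2. The constant in Lemma B.2 does not depend on the law, so
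$$\hat\alpha^{\rm LOO}\simeq A_P(V),\qquad\theta_n(Q_{n,\lambda})=\mathbb E[A_P(V)]+o(1).\tag{8}$$

Outside $\mathcal E$, we have $V=h_r$ with probability tending to one. Given $\mathcal E$, we have $V\ge h_r$ with probability tending to one. By Lemma B.3(2), we also have $V\ge\min\{h_K,\sqrt2h_r\}$ with conditional probability at least $q_r-o(1)$. In that case $A_P(V)=A_P(h_K)$, because $H\le h_r$ almost surely. Therefore
$$\mathbb E[A_P(V)\mid\mathcal E^c]=A_P(h_r)+o(1),\qquad\mathbb E[A_P(V)\mid\mathcal E]\ge A_P(h_r)+q_r\Delta(P)-o(1).\tag{9}$$
It follows that
$$\theta_n(Q_{n,0})=A_P(h_r)+o(1),\qquad\theta_n(Q_{n,\lambda})\ge A_P(h_r)+(1-e^{-\lambda})q_r\Delta(P)-o(1).\tag{10}$$

*Conclusion.* Apply Lemma B.4 with $d=q_r\Delta(P)$. For every simple $P\in\mathcal P_r$, it gives laws $Q_n\to P$ in $\mathcal P_r$ with
$$\liminf_nR_n(\hat\alpha,Q_n)\ge q_r^2\Delta(P)^2/16.$$
Density and continuity give part 1, and Lemma B.5 gives the first bound of part 2.

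For leave-one-out, take $\lambda=\log2$, so that the probability of $\mathcal E$ tends to $1/2$. By (8), the risk under $Q_{n,\lambda}$ is ${\rm Var}(A_P(V))+o(1)$. By (9) and the law of total variance, this is at least $q_r^2\Delta(P)^2/4-o(1)$. A second application of Lemma B.5 completes the proof. ∎

### B.4 Growing neighborhood size

**Proof of Theorem 3.4.** Let $h_{\rm p}$ be the entropy of a constant label with noise added, and let $h_{\rm b}$ be the label entropy under $P_\gamma$. Strict concavity of entropy gives $h_{\rm p}<h_{\rm b}$. Conditioning on whether the label was replaced gives
$$h_{\rm b}\le0.47+0.9+0.1\log_210<1.71<(\log_210)/\sqrt2.$$

Fix $\varepsilon\in(0,1)$. Let $\mathcal Q$ be the set of simple laws $(1-w')P_\gamma+w'P'$ with $w'<\varepsilon$, where each cell of $P'$ avoids the unit disc and carries a constant label with noise added. Its closure $\mathcal M$ is complete and is contained in $\mathcal P^\gamma$.

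For $P\in\mathcal Q$, construct $Q_{n,\lambda}$ as in Section B.2, adding noise to the petal and hub labels. Lemma B.3 remains valid, since noise preserves uniform labels. For large $n$, the law $Q_{n,\lambda}$ belongs to $\mathcal Q$.

Condition on features satisfying Lemma B.3(1), and consider the neighborhoods of the test point and of all points outside the hubs. By Hoeffding's inequality, their label frequencies are all within $s$ of the label law of their disc, except with probability $20(n+1)e^{-2ks^2}$. This tends to zero for every $s>0$. Hence the following statements hold with probability tending to one.

- A test point in the unit disc has entropy $h_{\rm b}+o(1)$.
- Outside $\mathcal E$, we have $(U,V)=(h_{\rm p},h_{\rm b})+o(1)$. Such a test point then receives size $3$.
- On $\mathcal E$, we have $U\le h_{\rm p}+o(1)$, and $V=\log_210-o(1)$ by Lemma B.3(2). The upper bin boundary is at least $V/\sqrt2$, so the test point receives size $2$.

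Under $P$, the unit disc has mass at least $1-\varepsilon$, and the mean score is within $\varepsilon S_{\max}$ of that of $P_\gamma$. With $a_2$, $a_3$ and expectations computed under $P_\gamma$, (2) therefore gives
$$\big|\theta_n(Q_{n,\lambda})-e^{-\lambda}\mathbb E[a_3(X)]-(1-e^{-\lambda})\mathbb E[a_2(X)]\big|\le(1+\kappa)\varepsilon+o(1).$$
By Lemma B.4, one of $Q_{n,0}$ and $Q_{n,\log4}$ has risk at least $\Gamma^2/16-(1+\kappa)\varepsilon-o(1)$. Lemma B.5, applied to $\mathcal M$, gives a fixed law whose risk has limit superior at least $\Gamma^2/16-(1+\kappa)\varepsilon$. Letting $\varepsilon\to0$ proves both lower bounds.

For the two-valued score, $W_2=1$ and $W_3=\kappa$. Every law in $\mathcal P^\gamma$ satisfies
$$\mu\ge\mu_\gamma:=1+0.7\gamma(\kappa-1),$$
with equality at $P_\gamma$. So $\Gamma=1-\mu_\gamma/\kappa$, which is the stated value.

Every leave-one-out level lies in $[\bar S/\kappa,1]$. Hence $B=\max\{\hat\alpha^{\rm LOO},1-\Gamma\}$ is within $O(n^{-1/2})$ of $\hat\alpha^{\rm LOO}$ in $L^1$, uniformly over $\mathcal P^\gamma$. By Lemma B.1, $\mathbb EB=\theta_n(P)+o(1)$ uniformly. Applying (4) on $[1-\Gamma,1]$ gives an estimator with worst-case risk at most $\Gamma^2/16+o(1)$. ∎

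### B.5 The examples

**Proof of Corollary 4.1.** For $r=1$ we have $H=0$, and for $r=10$ we have $h_r=h_K$. In both cases (3) vanishes. For $2\le r\le9$, the value $h=h_{\min\{r,5\}}$ is taken by $H$ with positive probability. It satisfies $h_r<\sqrt2h\le h_{10}$, because
$$h_9\le\log_29<\sqrt2\log_25=\sqrt2h_5<\log_210=h_{10}.$$
The assumption on the score gives $a_2(X)>a_3(X)$. This proves part 1.

Let $P$ have a uniform feature on a disc and an independent uniform label in $\{1,2\}$. Then $\mu=1$ and $h_2=1$. The event $H>1/\sqrt2$ means that label $1$ occurs between $4$ and $16$ times out of $20$. Its probability is $1-2702/2^{20}=0.99742\ldots$ Consequently,
$$\Delta(P)>0.9972,\qquad0.0026<A_P(h_2)<0.0028.$$

There are $\binom{29}{9}$ frequency vectors of $20$ labels. At most $2^{20h}$ label sequences share a given frequency vector of entropy $h$. Thus
$$1-q_2\le\binom{29}{9}2^{20\sqrt2}\,10^{-20}<4\cdot10^{-5}.$$
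Hence $q_2^2\Delta^2>0.994$ on a neighborhood of $P$ in $\mathcal P_2$, and Theorem 3.2(2) gives part 2.

For part 3, choose $\lambda$ with $e^{-\lambda}=0.992$. By (10), for large $n$ we have $\theta_n(Q_{n,0})<0.003$ and $\theta_n(Q_{n,\lambda})>0.01$. By (7), the probability of trusting under $Q_{n,0}$ is at most $(1-\lambda/n)^{-n}\delta\le1.01\,\delta$. ∎

**Proof of Proposition 4.2.** Here $r(P)=2$, and $\Delta(P)>0$ by Corollary 4.1(1). The variable $B_n$ in (6) equals $A_P(h_2)$ when $V\le1$, and $A_P(h_K)$ when $V\ge\sqrt2$. Hence
$${\rm Var}(B_n)\ge\Delta(P)^2\,\mathbb P(V\le1)\,\mathbb P(V\ge\sqrt2).$$
Put $\rho=n^{-1/2}$. Each of the two events below prescribes counts in finitely many disjoint sets whose masses are constant multiples of $1/n$. By the Poisson limit theorem, each has a positive limiting probability.

In the first event, no point has norm below $\rho$, and each of the squares $[\rho,1.2\rho]^2$ and $[-1.2\rho,-\rho]^2$ contains at least $21$ points. Take sample features $x\in[0,1]^2$, $x'\in[\rho,1.2\rho]^2$ and $z\in[-1,0]^2$. Then $\langle x,x'\rangle\ge\rho|x|\ge\rho^2$ and $\langle x,z\rangle\le0$, so
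$$|x-x'|^2\le|x|^2+0.88\rho^2<|x|^2+|z|^2\le|x-z|^2.$$
By symmetry, every point has all its neighbors in its own square. Thus $V\le1$.

In the second event, exactly $21$ points have norm at most $3\rho$, all of them have norm at most $\rho$, and each of the three labels is carried by seven of them. Each of these points has the other twenty as its neighbors, with label counts $7,7,6$. Thus $V>1.58>\sqrt2$.

Both probabilities in the variance bound are therefore bounded away from zero, and (6) completes the proof. ∎
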